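\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rann}{\mathfrak{R}_{\mathrm{ann}}}
\newcommand{\Rsil}{\mathfrak{R}_{\mathrm{sil}}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\lP}{\underline{P}}
\newcommand{\uP}{\overline{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ta}{\widetilde{a}}

\title{No-Regret Action Robust Reinforcement Learning:\\ Sharp Rates against a Changing Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Action robust reinforcement learning (RL) protects an agent against an adversary who takes over each action with probability $\rho$. Existing theory competes with the worst-case value. In this paper, the adversary changes its policy arbitrarily between episodes, and the agent must compete with the best policy in hindsight. In general Markov games this takes a number of episodes exponential in the horizon $H$. We show that under random takeovers the difficulty is set by their expected number $\rho H$. Suppose that the agent is told when a takeover has occurred. With $S$ states, $A$ actions and $K$ episodes, we give an algorithm whose regret is, up to polynomial and logarithmic factors,
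\[
\max_{m}\min\big\{t_mK,\ \sqrt{t_mS^mK}\big\},\qquad t_m=\Prob(\mathrm{Bin}(H,\rho)\ge m).
\]
A lower bound matches this expression within $K^{\cO(1/\log S)}$, for $\rho\le1/2$ and $K$ up to exponential in $H$. Regret of order $\sqrt K$ with a polynomial prefactor is lost already near $\rho=1/(SH)$. When $\rho H\le(SAH)^{-\beta}$, the optimal exponent of $K$ is exactly $\max\{1/2,1/(1+\beta)\}$, and a polynomial-time algorithm attains it, even against history-dependent policies. If the agent sees the executed actions but is not told about takeovers, the exponent lies between $\frac12+\frac1{4\beta+2}$ and $\frac12+\frac1{4\beta}$, and so it never equals $1/2$.
\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent that is deployed in the real world rarely has full control of its actions. An operator may override a controller, a motor may fail to respond, and a patient may depart from a prescription. A reliable agent has to perform well in spite of such interventions.

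The probabilistic action robust MDP of \cite{tessler} is a basic model of this situation. At every step, with probability $\rho$, an adversary chooses the action in place of the agent. We call this event a \emph{takeover}. Liu, Zhou, Liu and Lai \cite{source} showed that the policy with the best worst-case value can be learned as quickly as the optimal policy of an ordinary MDP. Their agent trains in a clean environment and simulates the worst adversary by itself.

The worst-case value is a conservative target. Real interventions are seldom the worst possible ones, and they vary from one patient or operator to the next. One would like the agent to learn during deployment and to earn as much as the best policy for the interventions that it actually meets. This benchmark, the best policy in hindsight, is never below the robust value. An agent that attains it is robust and also profits from benign conditions.

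Against an unrestricted opponent, this benchmark requires exponentially many episodes in the horizon \cite{tian,lwj}. Algorithms that treat takeovers as corruptions \cite{lykouris,jin23} have guarantees that are linear in the number of episodes for every fixed $\rho>0$. In this paper, we determine what happens between the easy case $\rho=0$ and the unrestricted case. Our contributions are as follows.

\begin{itemize}
\item For \emph{announced} takeovers, we give an algorithm for unknown MDPs and a nearly matching lower bound that holds even for a known deterministic MDP (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The horizon enters the non-polynomial part of the regret only through the number of takeovers.
\item We identify two thresholds. The coefficient of $\sqrt K$ is $\exp(\Theta(\rho SH))$ up to polynomial factors, so it stops being polynomial near $\rho=1/(SH)$. Polynomial learning survives until $\rho$ is near $1/H$. In between, the optimal exponent of $K$ takes every value from $1/2$ to $1$ (Corollaries~\ref{cor:match} and~\ref{cor:exp}).
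\item We give a polynomial-time algorithm with the optimal exponent. It competes with all history-dependent policies (Theorem~\ref{thm:eff}).
\item For \emph{silent} takeovers, where the agent sees only which action was executed, we show that the exponent is strictly larger for every polynomially small $\rho H$ (Theorem~\ref{thm:silent}). Here our bounds agree only to first order in $1/\beta$.
\end{itemize}

\section{Related work}

We concentrate on action robust RL and on online learning with changing transitions.

\paragraph{Action robust RL} The model is due to \cite{tessler}. The algorithm of \cite{source} has regret $\widetilde{\cO}(\sqrt{SAH^3K})$ in the robust value, for every $\rho$. Hidden overwrites of actions in a team are studied in \cite{sunwang}, again with a worst-case benchmark.

\paragraph{Learning against an arbitrary opponent} Competing with the best policy in hindsight is computationally hard, by reductions from parity learning \cite{abbasi,bai}. It is also statistically hard \cite{tian,lwj}. Fully adversarial transitions are treated further in \cite{wang26,slm}. Polynomial guarantees against an unobserved opponent therefore use the Nash value or its empirical refinement \cite{tian,llzr}, for which $\sqrt K$ regret is now known \cite{llrz}. These benchmarks are at most the value of the best policy in hindsight.

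\paragraph{Partially adversarial transitions} The bounds in \cite{lykouris,jin23} grow at least linearly with the total corruption, which can be of order $\rho HK$ here. The closest work is that of Schlisselberg, Lancewicki and Mansour \cite{slm}. They allow arbitrary transitions at a fixed set of $\Lambda$ steps and obtain regret bounds exponential in $\Lambda$. They condition the occupancy measure on the outcomes of those steps, and Section~\ref{sec:factor} applies the same idea at random times. In our model the transition law changes at every step, so their bounds are exponential in $H$. To our knowledge, the dependence on $\rho$ and the intermediate exponents are new.

\paragraph{Techniques} We use exponential weights over policies \cite{auer} with implicit exploration \cite{neu}, and mirror descent over occupancy measures \cite{zimin,jin20}. For silent takeovers we use a linear bandit algorithm with an optimal design and a bonus \cite{bck,bartlett}. Our lower bound hides a parity in a mixture of environments, an idea that appears in \cite{abbasi,bai,kwon}.

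\section{Problem formulation}\label{sec:model}

\paragraph{Tabular MDPs} As in \cite{source}, the MDP has $S\ge2$ states, $A\ge2$ actions, horizon $H$ and a fixed initial state $s_1$. Executing $a$ in state $s$ at step $h$ gives a reward in $[0,1]$ with mean $R_h(s,a)$ and a next state with law $P_h(\cdot|s,a)$. The agent knows $S,A,H,K$ and $\rho\in(0,1]$. It does not know $P$ or $R$.

\paragraph{Changing Adversary} Before play starts, the adversary fixes Markov policies $\nu^1,\dots,\nu^K$, which are never shown to the agent. At step $h$ of episode $k$, the agent sees $s_h^k$ and proposes $a_h^k$. Then a takeover occurs with probability $\rho$, independently of the past. The executed action $\ta_h^k$ is drawn from $\nu_h^k(\cdot|s_h^k)$ after a takeover, and it equals $a_h^k$ otherwise. The agent observes $\ta_h^k$, the reward $r_h^k$ and the next state. With \emph{announced} takeovers it also learns whether a takeover occurred. With \emph{silent} takeovers it does not.

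\paragraph{Regret} Let $C^{\pi,\nu}$ be the expected total reward of an episode in which the agent uses $\pi$ and the adversary uses $\nu$. Define
\begin{equation}\label{eq:regret}
\Reg(K)=\max_{\pi\in\Pi}\sum_{k=1}^K C^{\pi,\nu^k}-\E\sum_{k=1}^K\sum_{h=1}^H r_h^k ,
\end{equation}
where $\Pi$ is the set of the $A^{SH}$ deterministic Markov policies. Randomized Markov policies give the same maximum, since the sum is affine in each $\pi_h(\cdot|s)$. The maximum is at least $K$ times the optimal robust value $\max_\pi\min_\nu C^{\pi,\nu}$ of \cite{source}.

Let $\Rann(K)$ and $\Rsil(K)$ be the minimax regrets under the two kinds of feedback. The infimum is over all agents, which may be randomized and history dependent. The supremum is over all MDPs and all sequences $(\nu^k)$.

\paragraph{Regret Exponents} Put $\lambda=\rho H$ and $D=SAH$. For $\beta\ge0$, let $\mathsf e_{\mathrm{ann}}(\beta)$ be the infimum of all $a$ for which there is a constant $C$ such that
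\[
\Rann(K)\le C\,D^{C}K^{a}\qquad\text{for all $S,A,H,K,\rho$ with }\lambda\le D^{-\beta}.
\]
Define $\mathsf e_{\mathrm{sil}}(\beta)$ in the same way from $\Rsil$.

\paragraph{Additional Notations} We set $\iota=\log(4S^2AHK^2)$ and $L^k(\pi)=H-C^{\pi,\nu^k}$. The realized loss is $Y_k=\sum_h(1-r_h^k)$. We write $\E_k$ for expectation given the first $k-1$ episodes. Let $X\sim\mathrm{Bin}(H,\rho)$ and $t_m=\Prob(X\ge m)$, so that $t_m\le\lambda^m/m!$. Our rate is
\begin{equation}\label{eq:phi}
\Phi_\rho(K)=\max_{0\le m\le H}\min\big\{t_mK,\ \sqrt{t_mS^mK}\big\}\ \in[\sqrt K,K].
\end{equation}
The symbols $\cO$ and $\Omega$ hide absolute constants only.

\section{Factorization of the occupancy measure}\label{sec:factor}

The state distribution of a policy depends on the unknown $\nu^k$. In this section, we show that this dependence separates from the policy once the state is augmented by the past takeovers.

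A \emph{situation} is a triple $y=(h,\sigma,s)$. Here $\sigma$ is a set of triples $(j,s_j,b_j)$ with distinct times $j<h$, which lists the time, state and executed action of each earlier takeover. A \emph{record} $x=(y,a)$ also contains the proposed action. Let $x_h$ be the record at step $h$ of an episode. For a set of times $T\subseteq[h-1]$, put $p_h(T)=\rho^{|T|}(1-\rho)^{h-1-|T|}$. If $x$ has takeover times $T$, define
\[
v^\nu(x)=p_h(T)\prod_{(j,s_j,b_j)\in\sigma}\nu_j(b_j|s_j).
\]
For nonnegative kernels $Q=(Q_h)$ and a function $w$ on records, define $[\mathbb F_Qw](1,\emptyset,s)=\one\{s=s_1\}$ and
\[
[\mathbb F_Qw](h+1,\sigma,s')=
\begin{cases}
\sum_{s,a}w(h,\sigma,s,a)\,Q_h(s'|s,a)&\text{if $\sigma$ has no entry at time $h$},\\[2pt]
\sum_{a}w(h,\sigma',s,a)\,Q_h(s'|s,b)&\text{if }\sigma=\sigma'\sqcup\{(h,s,b)\}.
\end{cases}
\]
A \emph{situation policy} chooses its action with a law $\pi(\cdot|y)$. Markov policies are a special case. For a situation policy, define $w_Q^\pi$ by the recursion $w_Q^\pi(y,a)=\pi(a|y)[\mathbb F_Qw_Q^\pi](y)$. It is nondecreasing in $Q$.

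\begin{lemma}\label{lem:factor}
For every history-dependent policy $\pi$ there is a function $w^\pi\ge0$, not depending on $\nu$, such that
\[
\Prob(x_h=x)=v^\nu(x)\,w^\pi(x),\qquad \sum_aw^\pi(y,a)=[\mathbb F_Pw^\pi](y).
\]
On the records with a given step, given takeover times and given takeover actions, $w^\pi$ sums to one. If $\pi$ is a situation policy, then $w^\pi=w_P^\pi$, and for all $f_j\ge0$,
\begin{equation}\label{eq:weighted}
\E\Big[\one\{x_h=x\}\prod_{j<h}f_j(s_{j+1}|s_j,\ta_j)\Big]=v^\nu(x)\,w^\pi_{fP}(x),
\end{equation}
where $fP$ is the entrywise product.
\end{lemma}

Write $v^k=v^{\nu^k}$. The mean loss at a record $x=(h,\sigma,s,a)$ is
$c^k(x)=1-(1-\rho)R_h(s,a)-\rho\sum_b\nu_h^k(b|s)R_h(s,b)$. Hence
\begin{equation}\label{eq:linear}
L^k(\pi)=\sum_xw^\pi(x)\,v^k(x)\,c^k(x),
\qquad
\sum_{x\text{ at step $h$ with times }T}v^k(x)=p_h(T)\,AS^{|T|+1}.
\end{equation}
The second identity holds because each $\nu_j^k(\cdot|s_j)$ sums to one. It is the source of the factor $S^m$ in \eqref{eq:phi}.

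\section{Algorithm and main results}

In this section, we present \textbf{A}ction \textbf{R}obust \textbf{H}indsight \textbf{L}earning (ARHL) for announced takeovers, together with the lower bound.

\subsection{Algorithm description}

Let $n=N_h^k(s,a)$ and $n'=N_h^k(s,a,s')$ count executed actions and transitions before episode $k$. Define
\begin{equation}\label{eq:bounds}
\lP_h^k(s'|s,a)=\frac{(\sqrt{n'}-\sqrt{2\iota})_+^2}{\max\{n,1\}},\qquad
\uP_h^k(s'|s,a)=\frac{(\sqrt{n'}+\sqrt{2\iota})^2}{\max\{n,1\}},\qquad
\kappa_h^k=\prod_{j<h}\frac{\lP_j^k(s_{j+1}^k|s_j^k,\ta_j^k)}{\uP_j^k(s_{j+1}^k|s_j^k,\ta_j^k)} .
\end{equation}

\begin{algorithm}[htb]
\caption{ARHL}\label{alg:arhl}
\begin{algorithmic}[1]
\STATE Set $\gamma=1/(\sqrt A\,\Phi_\rho(K))$ and $\eta=\gamma/H$. Let $\mu_1$ be uniform on $\Pi$.
\FOR{episode $k=1,\dots,K$}
\STATE Put $w_k^\pi=w^\pi_{\lP^k}$ for $\pi\in\Pi$, and $\overline w_k=\sum_\pi\mu_k(\pi)w_k^\pi$.
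\STATE Play $\pi_k\sim\mu_k$ and observe the records $x_1^k,\dots,x_H^k$.
\STATE Set $\displaystyle\widehat L_k(\pi)=\sum_{h=1}^H\kappa_h^k\,(1-r_h^k)\,\frac{w_k^\pi(x_h^k)}{\overline w_k(x_h^k)+\gamma}$ and $\mu_{k+1}(\pi)\propto\mu_k(\pi)e^{-\eta\widehat L_k(\pi)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The design addresses two difficulties.

(1) An importance weight for a whole trajectory can be as large as $A^H$, while a weight for a single state depends on $\nu^k$. Algorithm~\ref{alg:arhl} weights records. By Lemma~\ref{lem:factor}, the adversary cancels from their probability ratios.

(2) The denominator of the weight depends on the unknown $P$. The usual remedy is an upper confidence bound on each occupancy \cite{jin20}, but there are exponentially many records, and their errors add up. We damp the observation by $\kappa_h^k$ instead. The damped process is dominated by the known kernel $\lP^k$, so $\lP^k$ can be used in the denominator. The cost of damping does not depend on the number of records.

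\subsection{Theoretical guarantee}

\begin{theorem}\label{thm:upper}
With announced takeovers, Algorithm~\ref{alg:arhl} satisfies
$\Reg(K)\le\cO\big(H^2S\sqrt A\,\iota\,\Phi_\rho(K)\big)$.
Moreover, for every $\beta\in[0,1]$,
\begin{equation}\label{eq:closed}
\Phi_\rho(K)\le\big(K\,e^{\rho HS^\beta}\big)^{1/(1+\beta)}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $S\ge16$, $A\ge3$ and $\rho\le1/2$. Let $m,n\ge1$ be integers with $m(2\log_2S+n)\le H$, and put $p=1-(1-\rho)^n$. Then, for every $K$,
\[
\Rann(K)\ge\frac19\min\Big\{(p/4)^mK,\ \sqrt{(pS/32)^mK}\Big\}.
\]
The bound holds for one deterministic MDP that is known to the agent.
\end{theorem}

The two theorems match in the following senses.

\begin{corollary}\label{cor:match}
Let $S\ge16$, $A\ge3$ and $\rho\le1/2$.
\begin{itemize}
\item[(i)] If $H\ge6\log_2(SK)$, then $\Rann(K)\ge\Omega\big(K^{-6/\log_2S}\,\Phi_\rho(K)\big)$. If in addition $\rho H\le2$, then $\Rann(K)\ge\Omega\big(\Phi_{\rho/288}(K)\big)$.
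\item[(ii)] If $S\ge256$, $\rho S\log_2S\le1$ and $K\ge S^{\rho SH}$, then
\[
\Omega\big(2^{\rho SH/259}\sqrt K\big)\le\Rann(K)\le\cO\big(H^2S\sqrt A\,\iota\,e^{\rho SH/2}\sqrt K\big).
\]
\end{itemize}
\end{corollary}

\begin{corollary}\label{cor:exp}
For every $\beta\ge0$, $\ \mathsf e_{\mathrm{ann}}(\beta)=\max\big\{\frac12,\frac1{1+\beta}\big\}$.
\end{corollary}

There are thus three regimes. For $\rho\le1/(SH)$, the regret is of order $\sqrt K$ with a polynomial prefactor. For $\rho H=S^{-\beta}$ with $0<\beta<1$, most episodes contain no takeover, and yet the best rate with a polynomial prefactor is $K^{1/(1+\beta)}$. For large $\lambda=\rho H$, the rate becomes sublinear after $S^{\Theta(\lambda)}$ episodes. Indeed, $\Phi_\rho(K)\ge K/2$ for $K\le S^{\lfloor\lambda\rfloor}$ because $t_{\lfloor\lambda\rfloor}\ge1/2$, while \eqref{eq:closed} with $\beta=1/\log S$ gives $\Phi_\rho(K)\le\epsilon K$ for $S\ge3$ and $K\ge S^{e\lambda+2\log(1/\epsilon)}$. In contrast, the rate for the robust value in \cite{source} does not depend on $\rho$. We do not claim that the prefactor $H^2S\sqrt A$ is optimal.

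\section{Proof sketch}

In this section, we derive Theorem~\ref{thm:upper} from three lemmas and describe the lower bound. All remaining proofs are in the appendix.

\subsection{Proof of optimism}

Let $\widehat r_h^k(s,a)$ be the empirical mean reward before episode $k$. Call episode $k$ \emph{accurate} if $\lP^k\le P\le\uP^k$ entrywise and $|\widehat r_h^k-R_h|\le\sqrt{\iota/N_h^k}$ at all visited pairs. Let $\tau$ be the first episode that is not accurate, or $K+1$ if there is none. The event $\{k<\tau\}$ is determined before episode $k$ starts.

\begin{lemma}\label{lem:conf}
$\Prob(\tau\le K)\le1/K$. Hence the episodes $k\ge\tau$ contribute at most $H$ to the regret.
\end{lemma}

\begin{lemma}\label{lem:damp}
Suppose that $k<\tau$ and that a situation policy $\pi$ is played in episode $k$. Then $w^\pi_{\lP^k}\le w^\pi\le1$, and for each record $x$ at step $h$,
\[
\E_k\big[\kappa_h^k\one\{x_h^k=x\}\big]\le v^k(x)\,w^\pi_{\lP^k}(x),\qquad
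\E_k\big[\kappa_h^k(1-r_h^k)\one\{x_h^k=x\}\big]\le v^k(x)\,c^k(x)\,w^\pi_{\lP^k}(x).
\]
Furthermore, $\sum_{k,h}(1-\kappa_h^k)\le12H^2S\sqrt{AK\iota}$ on every run.
\end{lemma}

\subsection{Regret analysis}

One quantity controls both the bias and the variance of the estimator:
\[
B_k=\sum_{h=1}^H\frac{\gamma\,\kappa_h^k}{\overline w_k(x_h^k)+\gamma}.
\]

\begin{lemma}\label{lem:est}
For $k<\tau$ and every $\pi\in\Pi$, Algorithm~\ref{alg:arhl} satisfies
\begin{align*}
\E_k\widehat L_k(\pi)&\le L^k(\pi),&
Y_k&\le\langle\mu_k,\widehat L_k\rangle+B_k+\textstyle\sum_h(1-\kappa_h^k),\\
\eta\langle\mu_k,\widehat L_k^2\rangle&\le B_k,&
\E_kB_k&\le H\,\E\min\{1,\gamma AS^{X+1}\}.
\end{align*}
\end{lemma}

\paragraph{Putting All Together} Exponential weights with nonnegative losses satisfies, on every run,
\[
\sum_{k<\tau}\big(\langle\mu_k,\widehat L_k\rangle-\widehat L_k(\pi)\big)\le\frac{\log|\Pi|}{\eta}+\frac\eta2\sum_{k<\tau}\langle\mu_k,\widehat L_k^2\rangle .
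\]
Take $\pi$ to be the maximizer in \eqref{eq:regret}, and take expectations. Lemmas~\ref{lem:conf}--\ref{lem:est} give
\begin{equation}\label{eq:master}
\Reg(K)\le H+\frac{H^2S\log A}{\gamma}+\frac32HK\,\E\min\{1,\gamma AS^{X+1}\}+12H^2S\sqrt{AK\iota}.
\end{equation}
Write $\Phi=\Phi_\rho(K)$. For each $m$, either $t_mK\le\Phi$ or $t_mS^mK\le\Phi^2$. Therefore
\[
K\,\E\min\{1,\gamma AS^{X+1}\}\le S\sqrt A\sum_{m=0}^Ht_mK\min\{1,S^m/\Phi\}\le S\sqrt A\,(H+1)\,\Phi .
\]
Since $\Phi\ge\sqrt K$, the regret bound follows from \eqref{eq:master}.

For \eqref{eq:closed}, put $G=Ke^{\lambda S^\beta}$. Markov's inequality for $S^{\beta X}$ gives $t_mK\le GS^{-\beta m}$. If $S^m\ge G^{1/(1+\beta)}$, then $t_mK\le G^{1/(1+\beta)}$. Otherwise $t_mS^mK\le GS^{(1-\beta)m}\le G^{2/(1+\beta)}$. This proves Theorem~\ref{thm:upper}.

\subsection{Idea of the lower bound}

The agent must cross $m$ gates, and at each gate it chooses one of about $S$ doors. In every episode the adversary marks each door as safe or unsafe. A takeover at an unsafe door destroys the agent's reward. The marks are uniform, except that the product of the marks on one secret sequence of doors is biased. This makes the secret sequence slightly safer. An episode carries information only if the agent chooses all $m$ secret doors and a takeover occurs at each of them, so the doors cannot be learned one gate at a time.

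\section{Polynomial-time method}

Algorithm~\ref{alg:arhl} keeps a weight for every policy. In this section, we keep a weight for every record with at most $m$ takeovers instead. Let $\mathcal X_i$ be the set of records with exactly $i$ takeovers, so that $|\mathcal X_i|\le D^{i+1}$. For functions on $\mathcal X_0\cup\dots\cup\mathcal X_m$, define
\[
\mathcal W_k=\Big\{w\ge0:\ \sum_aw(y,a)\ge[\mathbb F_{\lP^k}w](y)\ \text{ for all $y$ with at most $m$ takeovers}\Big\},
\]
\[
\mathcal B(w,w')=\sum_{i=0}^m\frac1{\eta_i}\sum_{x\in\mathcal X_i}\Big(w(x)\log\frac{w(x)}{w'(x)}-w(x)+w'(x)\Big).
\]
The learning rates are $\eta_i=\sqrt{G_i/(KV_i)}$, where $G_i=(i+1)\iota H(HA)^i/i!$ and $V_i=D(\lambda S)^i/i!$.

\begin{algorithm}[htb]
\caption{ARHL with mirror descent}\label{alg:omd}
\begin{algorithmic}[1]
\STATE Set $w_1'(x)=1/(AS^{i+1})$ for $x\in\mathcal X_i$ and $i\le m$.
\FOR{episode $k=1,\dots,K$}
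\STATE Let $w_k$ minimize $\mathcal B(w,w_k')$ over $w\in\mathcal W_k$.
\STATE Play $\pi_k(a|y)\propto w_k(y,a)$. After more than $m$ takeovers, play uniformly.
\STATE Set $\widehat c_k(x)=\sum_h\kappa_h^k(1-r_h^k)\one\{x_h^k=x\}/w_k(x)$ and $w'_{k+1}(x)=w_k(x)e^{-\eta_i\widehat c_k(x)}$ for $x\in\mathcal X_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:eff}
With announced takeovers, Algorithm~\ref{alg:omd} satisfies
\[
\Reg(K)\le\cO\Big(H^2S\sqrt{A\iota K\max\{1,\lambda D\}^m}+Ht_{m+1}K\Big),
\]
even if the maximum in \eqref{eq:regret} is taken over all policies that depend on the history within an episode. Suppose that $\lambda\le D^{-\beta}$ with $0<\beta\le1$, and let $m=\lfloor\log K/((1+\beta)\log D)\rfloor$. Then the regret is $\cO(H^2S\sqrt{A\iota}\,K^{1/(1+\beta)})$, and line~3 is a convex program with $\cO(DK)$ variables and linear constraints.
\end{theorem}

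As in \cite{zimin,jin20}, we count this entropy projection as a polynomial-time operation and analyze its exact solution. By Corollary~\ref{cor:exp}, the exponent is optimal. The proof is in Appendix~\ref{app:eff}.

\section{Silent takeovers}

An agent that sees the executed action misses only those takeovers in which the adversary chose the proposed action. These takeovers have no effect on the trajectory. Nevertheless, missing them changes the rate.

\begin{theorem}\label{thm:silent}
\begin{itemize}
\item[(i)] If $S\ge16$, $A\ge3$, $\rho\le1/2$, $m\ge1$ and $m(2\log_2S+1)\le H$, then
\[
\Rsil(K)\ge\frac19\min\Big\{(\rho/4)^mK,\ \sqrt{\rho\,(S/64)^mK}\Big\}.
\]
\item[(ii)] For all parameters and every integer $m\ge0$,
\[
\Rsil(K)\le\cO\Big(D^{m/2}\big(H^2S\sqrt{AK}\,\iota+Ht_{m+1}K\big)\Big).
\]
\item[(iii)] For every $\beta>0$, $\ \frac12+\frac1{4\beta+2}\le\mathsf e_{\mathrm{sil}}(\beta)\le\frac12+\frac1{4\beta}$.
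\end{itemize}
\end{theorem}

In the construction with gates, an announced takeover at a safe door proves that the door is safe. A silent one is invisible, unless the agent proposes a fatal action and is rescued by the adversary. Such tests cost too much to restore the announced rate. The proofs are in Appendices~\ref{app:lower}, \ref{app:silent} and~\ref{app:cor}.

\section{Conclusion}

We have shown when an action robust agent can compete with the best policy in hindsight. With announced takeovers, we determined the optimal regret exponent at every polynomial level of uncertainty and attained it in polynomial time. With silent takeovers, we proved that the exponent is strictly larger, but we did not determine it exactly. In particular, our upper bound for that case is trivial when $\beta\le1/2$. It also remains open whether the finer rate $\Phi_\rho(K)$ can be attained in polynomial time.

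\begin{thebibliography}{99}
\small
\bibitem{tessler} C.~Tessler, Y.~Efroni, and S.~Mannor. Action robust reinforcement learning and applications in continuous control. ICML, 2019.
\bibitem{source} G.~Liu, Z.~Zhou, H.~Liu, and L.~Lai. Efficient action robust reinforcement learning with probabilistic policy execution uncertainty. arXiv:2307.07666, 2023.
\bibitem{tian} Y.~Tian, Y.~Wang, T.~Yu, and S.~Sra. Online learning in unknown Markov games. ICML, 2021.
\bibitem{lwj} Q.~Liu, Y.~Wang, and C.~Jin. Learning Markov games with adversarial opponents: Efficient algorithms and fundamental limits. ICML, 2022.
\bibitem{lykouris} T.~Lykouris, M.~Simchowitz, A.~Slivkins, and W.~Sun. Corruption-robust exploration in episodic reinforcement learning. COLT, 2021.
\bibitem{jin23} T.~Jin, J.~Liu, C.~Rouyer, W.~Chang, C.-Y.~Wei, and H.~Luo. No-regret online reinforcement learning with adversarial losses and transitions. NeurIPS, 2023.
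\bibitem{sunwang} X.~Sun and Y.~Wang. Online security learning in cooperative multi-agent systems under hidden Byzantine attacks. arXiv:2608.06520, 2026.
\bibitem{abbasi} Y.~Abbasi-Yadkori, P.~Bartlett, V.~Kanade, Y.~Seldin, and C.~Szepesv\'ari. Online learning in Markov decision processes with adversarially chosen transition probability distributions. NeurIPS, 2013.
\bibitem{bai} Y.~Bai, C.~Jin, and T.~Yu. Near-optimal reinforcement learning with self-play. NeurIPS, 2020.
\bibitem{wang26} Y.~Wang, K.~Ji, M.~Shi, and S.~Zou. Minimax optimal adversarial reinforcement learning. arXiv:2611.38536, 2026.
\bibitem{slm} O.~Schlisselberg, T.~Lancewicki, and Y.~Mansour. Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474, 2026.
\bibitem{llzr} J.~Liu, H.~Luo, Z.~Zhang, and L.~J.~Ratliff. Online learning for uninformed Markov games: Empirical Nash-value regret and non-stationarity adaptation. arXiv:2602.07205, 2026.
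\bibitem{llrz} J.~Liu, H.~Luo, L.~J.~Ratliff, and Z.~Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.
\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing, 32(1), 2002.
\bibitem{neu} G.~Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.
\bibitem{zimin} A.~Zimin and G.~Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. NeurIPS, 2013.
\bibitem{jin20} C.~Jin, T.~Jin, H.~Luo, S.~Sra, and T.~Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. ICML, 2020.
\bibitem{bck} S.~Bubeck, N.~Cesa-Bianchi, and S.~Kakade. Towards minimax policies for online linear optimization with bandit feedback. COLT, 2012.
\bibitem{bartlett} P.~Bartlett, V.~Dani, T.~Hayes, S.~Kakade, A.~Rakhlin, and A.~Tewari. High-probability regret bounds for bandit online linear optimization. COLT, 2008.
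\bibitem{kwon} J.~Kwon, Y.~Efroni, C.~Caramanis, and S.~Mannor. RL for latent MDPs: Regret guarantees and a lower bound. NeurIPS, 2021.
\bibitem{kw} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. Canadian Journal of Mathematics, 12, 1960.
\end{thebibliography}

\appendix

\section{Proof for Action Robust Hindsight Learning}

\subsection{Proof of Lemma~\ref{lem:factor}}

Fix a step $h$, times $T\subseteq[h-1]$ and actions $(b_j)_{j\in T}$. Consider the auxiliary process in which the agent follows $\pi$, takeovers occur exactly at the times in $T$, and the takeover at time $j$ executes $b_j$. For a record $x$ with these times and actions, let $w^\pi(x)$ be the probability that the auxiliary process has record $x$ at step $h$. These probabilities sum to one and do not involve $\nu$.

Consider a history up to the proposal at step $h$ that has record $x$. Its likelihoods in the true and auxiliary processes share all factors coming from the agent, the rewards and the transitions. The remaining factors of the true likelihood come from the takeover coins and the adversary's choices, and their product is $v^\nu(x)$. Integrating over these histories gives $\Prob(x_h=x)=v^\nu(x)w^\pi(x)$.

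The proposal at step $h$ precedes the takeover at that step. Conditioning the auxiliary process on its record at step $h$ therefore gives $\sum_aw^\pi(y,a)=[\mathbb F_Pw^\pi](y)$ at step $h+1$. For a situation policy, the same conditioning shows by induction on $h$ that the auxiliary expectation of $\one\{x_h=x\}\prod_{j<h}f_j$ is $w^\pi_{fP}(x)$. Multiplying by $v^\nu(x)$ gives \eqref{eq:weighted}, and $f\equiv1$ gives $w^\pi=w_P^\pi$. \qed

\subsection{Proof of Lemma~\ref{lem:conf}}

For each $(h,s,a)$, draw $K$ independent outcomes in advance and use them in order. Among the first $n$, the number $n'$ of transitions to $s'$ is binomial with mean $u=nP_h(s'|s,a)$. By the Chernoff and Bernstein inequalities, with probability at least $1-2e^{-\iota}$,
\[
u-\sqrt{2u\iota}\le n'\le u+\sqrt{2u\iota}+\iota .
\]
This implies $|\sqrt{n'}-\sqrt u|\le\sqrt{2\iota}$, and hence $\lP\le P\le\uP$ for this entry. For $n=0$ we have $\lP=0$ and $\uP\ge1$. By Hoeffding's inequality, each reward bound fails with probability at most $2e^{-\iota}$. A union bound gives a total failure probability of at most $4S^2AHKe^{-\iota}=1/K$. \qed

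\subsection{Proof of Lemma~\ref{lem:damp}}

Since $\lP^k\le P$, we have $w^\pi_{\lP^k}\le w_P^\pi\le1$. Apply \eqref{eq:weighted} with $f=\lP^k/\uP^k$. As $P\le\uP^k$, we have $fP\le\lP^k$, which gives the first inequality. The history up to the proposal at step $h$ determines $\kappa_h^k$, and given this history $1-r_h^k$ has mean $c^k(x_h^k)$. This gives the second inequality.

For the last claim, put $z=\sqrt{2\iota}\ge1$. A transition that has been seen $n'$ times satisfies
\[
1-\lP/\uP\le\frac{4z}{\sqrt{n'}+z}\le\frac{4z}{\sqrt{n'+1}}.
\]
A quadruple $(h,s,a,s')$ occurs at most once per episode. If it occurs $N$ times in total, these terms sum to at most $8z\sqrt N$. There are $S^2AH$ quadruples and $HK$ occurrences, so by Cauchy--Schwarz the overall sum is at most $8zSH\sqrt{AK}$. Finally, $1-\kappa_h^k$ is at most the sum of the terms $1-\lP/\uP$ in episode $k$. Summing over $h$ contributes a factor $H$, and $8\sqrt2<12$. \qed

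\subsection{Proof of Lemma~\ref{lem:est}}

Average Lemma~\ref{lem:damp} over $\pi_k\sim\mu_k$ and use \eqref{eq:linear}:
\[
\E_k\widehat L_k(\pi)\le\sum_xv^k(x)c^k(x)\,\overline w_k(x)\frac{w_k^\pi(x)}{\overline w_k(x)+\gamma}\le\sum_xv^k(x)c^k(x)w^\pi(x)=L^k(\pi).
\]
Next,
\[
\langle\mu_k,\widehat L_k\rangle=\sum_h\kappa_h^k(1-r_h^k)\Big(1-\frac{\gamma}{\overline w_k(x_h^k)+\gamma}\Big)\ge Y_k-\sum_h(1-\kappa_h^k)-B_k .
\]
By Cauchy--Schwarz and $w_k^\pi\le1$,
\[
\langle\mu_k,\widehat L_k^2\rangle\le H\sum_h\kappa_h^k\frac{\overline w_k(x_h^k)}{(\overline w_k(x_h^k)+\gamma)^2}\le\frac H\gamma B_k=\frac{B_k}{\eta}.
\]
Lastly, Lemma~\ref{lem:damp} gives $\E_kB_k\le\sum_xv^k(x)\min\{\overline w_k(x),\gamma\}$. Restrict this sum to the records at step $h$ with times $T$. On these records $\sum v^k\overline w_k\le p_h(T)$ by Lemma~\ref{lem:factor}, and $\sum v^k\gamma=p_h(T)\gamma AS^{|T|+1}$ by \eqref{eq:linear}. The restricted sum is thus at most $p_h(T)\min\{1,\gamma AS^{|T|+1}\}$. Sum over $T$ and $h$, and use that $\mathrm{Bin}(h-1,\rho)$ is stochastically dominated by $X$. \qed

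\section{Proof of the lower bounds}\label{app:lower}

We prove Theorem~\ref{thm:lower} and Theorem~\ref{thm:silent}(i) with one construction.

\paragraph{The MDP} Let $\ell=\lfloor\log_2S\rfloor-1$ and $M=2^\ell$. Then $S/4<M\le S/2$ and $M\ge8$. The states in use are an absorbing \emph{dead} state and the $2M-1$ nodes of a complete binary tree with $M$ leaves. The agent starts at the root. The actions are $0$, $1$ and $2$, and any further action has the same effect as $2$.

An episode begins with $m$ gates. Each gate consists of $2\ell$ routing steps followed by $n$ holding steps.
\begin{itemize}
\item At a routing step, action $0$ stays in place. Actions $1$ and $2$ move to the left and right child, or stay in place at a leaf.
\item At a holding step, every nonzero action leads to the dead state. Action $0$ stays in place, except at the last holding step of a gate, where it leads to the root.
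\end{itemize}
At step $m(2\ell+n)+1\le H$, the reward is $1$ if the agent is not dead. All other rewards are zero.

\paragraph{The Adversary} Let $\xi$ assign a sign $\xi_{j,i}\in\{\pm1\}$ to each gate $j$ and node $i$. The policy $\nu_\xi$ plays action $1$ at the holding steps of gate $j$ in node $i$ if $\xi_{j,i}=-1$. In all other cases it plays action $0$.

Let $\mathcal D_0$ be the uniform law of $\xi$. For a sequence of leaves $\theta=(\theta_1,\dots,\theta_m)$ and $0<\delta\le1/2$, let $\mathcal D_\theta$ have density $1+\delta\prod_j\xi_{j,\theta_j}$ with respect to $\mathcal D_0$. Under $\Prob_0$ and $\Prob_\theta$, the episodes use independent draws from $\mathcal D_0$ and $\mathcal D_\theta$, respectively.

Fix an agent, and let $\mathcal R$ be its largest regret on this MDP over all sequences $(\nu^k)$. Then $\mathcal R$ is at least its expected regret against any fixed Markov policy, under any of these laws. Put
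\[
u=p/2,\qquad b=\Prob(\mathrm{Bin}(2\ell,1-\rho)\ge\ell)\ge1/2 .
\]

\paragraph{One Episode} Condition on the agent's random seed and on the earlier episodes, so that its strategy in the current episode is deterministic. If it reaches gate $j$ alive, let $I_j$ be its node after routing, and let $\mathcal F_j$ be its observations at that time. Let $E_j$ be the event that it is alive after gate $j$. Define $Z_j=\E_0[\xi_{j,I_j}\mid\text{observations}]$, with $Z_j=0$ if gate $j$ is not reached alive.

Given $\xi$, the likelihood of the observations is a product over the gates reached, and the factor of gate $j$ involves only $\xi_{j,I_j}$. Under $\mathcal D_0$, the posterior law of $\xi$ is therefore a product law, and $Z_j$ is determined by the end of gate $j$. It follows that the likelihood ratio of the observations under $\mathcal D_\theta$ and $\mathcal D_0$ is
\begin{equation}\label{eq:lr}
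1+W_\theta,\qquad W_\theta=\delta\prod_{j=1}^m\one\{I_j=\theta_j\}Z_j .
\end{equation}

If gate $j$ is reached alive, then under either kind of feedback
\begin{equation}\label{eq:gate}
Z_j\ge0\text{ on }E_j,\qquad
\E_0[Z_j\one_{E_j}|\mathcal F_j]\le u,\qquad
\E_0[\,|Z_j|\mid\mathcal F_j]\le2u,\qquad
\Prob_0(E_j|\mathcal F_j)\le1-u .
\end{equation}
To see this, let $Z_j'=\xi_{j,I_j}$ if a takeover occurs at a holding step of gate $j$ while the agent is alive, and let $Z_j'=0$ otherwise. With announced takeovers, $Z_j=Z_j'$. With silent takeovers, $Z_j$ is the conditional mean of $Z_j'$ given the observations, which determine $E_j$. So it suffices to check the first three claims for $Z_j'$. Some takeover occurs during the holding steps with probability $p=2u$, independently of the uniform sign $\xi_{j,I_j}$. If the sign is negative, such a takeover rules out $E_j$. All four claims follow. The second and fourth are equalities if the agent proposes $0$ at every holding step.

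By \eqref{eq:lr}, the expected reward under $\mathcal D_\theta$ is $\Prob_0(E_m)+\delta g(\theta)$, where
\[
g(\theta)=\E_0\prod_{j=1}^m\one\{I_j=\theta_j\}Z_j\one_{E_j}.
\]
Reaching a leaf requires $\ell$ routing steps without a takeover, which happens with probability $b$. Conditioning gate by gate and using \eqref{eq:gate}, we obtain
\begin{equation}\label{eq:g}
\Prob_0(E_m)\le(1-u)^m,\qquad 0\le g(\theta)\le(bu)^m,\qquad \sum_\theta g(\theta)\le u^m .
\end{equation}
Consider the Markov policy that routes toward $\theta_j$ in gate $j$ and proposes $0$ at all holding steps. It attains $\Prob_0(E_m)=(1-u)^m$ and $g(\theta)=(bu)^m$.

\paragraph{Many Episodes} Add an index $k$ for the episode, and put $J=\sum_k\E_0\prod_jZ_{k,j}^2$. This quantity does not depend on $\delta$. Each $W_{k,\theta}$ has conditional mean zero under $\Prob_0$, and $-\log(1+w)\le-w+w^2$ for $|w|\le1/2$. By the chain rule, the laws of the agent's seed and observations satisfy
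\[
\sum_\theta\mathrm{KL}(\Prob_0\,\|\,\Prob_\theta)\le\sum_k\E_0\sum_\theta W_{k,\theta}^2\le\delta^2J .
\]
Choose $\delta=\min\{1/2,\sqrt{M^m/(8J)}\}$. By the Pinsker and Jensen inequalities, the total variation distance between these laws is at most $1/4$ on average over the $M^m$ values of $\theta$. With \eqref{eq:g} and $bM\ge4$, this gives
\[
\frac1{M^m}\sum_\theta\E_\theta\sum_kg_k(\theta)\le\frac{Ku^m}{M^m}+\frac{K(bu)^m}{4}\le\frac{K(bu)^m}{2}.
\]
Hence $\mathcal R\ge\delta K(bu)^m/2$. Since $b\ge1/2$,
\begin{equation}\label{eq:lb}
\mathcal R\ge\frac K6\Big(\frac p4\Big)^m\min\Big\{1,\sqrt{M^m/J}\Big\}.
\end{equation}

\paragraph{Announced Takeovers} We have $\prod_jZ_j^2\le|Z_m|\prod_{j<m}Z_j\one_{E_j}$, so \eqref{eq:gate} gives $J\le2u^mK$. Substituting into \eqref{eq:lb}, and using $M>S/4$ and $6\sqrt2<9$, proves Theorem~\ref{thm:lower}. \qed

\paragraph{Silent Takeovers} Take $n=1$, so that $p=\rho=2u$. Say that the agent \emph{probes} if it proposes a nonzero action at a holding step while alive. Let $T$ be the expected number of episodes with a probe under $\Prob_0$.

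A probe is survived with probability $u$ instead of $1-u$. Under $\Prob_0$, the process $(1-u)^{m-j}\one_{E_j}$ is thus a supermartingale that starts at $(1-u)^m$ and ends at the reward. Each probe lowers its conditional mean by at least $(1-2u)(1-u)^{m-1}\ge2^{-m}$. Therefore $T\le2^m\mathcal R$.

If the agent survives gate $j$ without probing, then $Z_j=\rho/(2-\rho)\le\rho$ by Bayes' rule. Together with $\E_0[Z_m^2|\mathcal F_m]\le\rho$, this shows that the episodes without a probe contribute at most $\rho^{2m-1}K$ to $J$. The event that the first probe of an episode occurs at gate $j$ is determined by $\mathcal F_j$. On this event, every earlier factor $Z_i^2$ is at most $\rho$, and every factor from gate $j$ onward has conditional mean at most $\rho$. Consequently,
\[
J\le\rho^{2m-1}K+\rho^mT\le2\max\big\{\rho^{2m-1}K,\ (2\rho)^m\mathcal R\big\}.
\]
Put $\Gamma=\min\{(\rho/4)^mK,\sqrt{\rho(M/16)^mK}\}$. If $J\le M^m$, then \eqref{eq:lb} gives $\mathcal R\ge\Gamma/6$. If $M^m<J\le2\rho^{2m-1}K$, it gives $\mathcal R\ge\Gamma/9$. In the remaining case $M^m<J\le2(2\rho)^m\mathcal R$, and squaring \eqref{eq:lb} gives
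\[
\mathcal R^3\ge\tfrac1{72}\,(\rho/4)^mK\cdot(M/8)^mK\ge\Gamma^3/72 .
\]
In every case $\mathcal R\ge\Gamma/9$. Since $M>S/4$, this proves Theorem~\ref{thm:silent}(i). \qed

\section{Proof for the polynomial-time algorithm}\label{app:eff}

The set $\mathcal W_k$ is closed and convex. It contains a strictly positive function, which can be built one step $h$ at a time. Hence the projection $w_k$ exists and is strictly positive. Fix a history-dependent policy $\pi$, and let $w^*$ be the restriction of $w^\pi$ to records with at most $m$ takeovers. By Lemma~\ref{lem:factor} and $\lP^k\le P$, we have $w^*\in\mathcal W_k$ for $k<\tau$.

\paragraph{Optimism} By induction on the step,
\[
w^{\pi_k}_{\lP^k}(y,a)\le\pi_k(a|y)[\mathbb F_{\lP^k}w_k](y)\le w_k(y,a).
\]
For $k<\tau$, Lemma~\ref{lem:damp} then gives $\E_k\widehat c_k(x)\le v^k(x)c^k(x)$ and $\E_k[w_k(x)\widehat c_k(x)^2]\le v^k(x)$. By \eqref{eq:linear},
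\[
\E_k\langle w^*,\widehat c_k\rangle\le L^k(\pi),\qquad
\E_k\sum_{x\in\mathcal X_i}w_k(x)\widehat c_k(x)^2\le\sum_{h=1}^H\binom{h-1}{i}\rho^iAS^{i+1}\le V_i .
\]
Also, by the definition of $\widehat c_k$,
\[
Y_k\le\langle w_k,\widehat c_k\rangle+\sum_h(1-\kappa_h^k)+H\,\one\{\text{episode $k$ has more than $m$ takeovers}\}.
\]

\paragraph{Regret Analysis} The update satisfies
\[
\langle w_k-w^*,\widehat c_k\rangle=\mathcal B(w^*,w_k)-\mathcal B(w^*,w'_{k+1})+\mathcal B(w_k,w'_{k+1}).
\]
For $k<\tau$, the Pythagorean inequality for Bregman projections gives $\mathcal B(w^*,w_k)\le\mathcal B(w^*,w_k')$. Using $e^{-z}-1+z\le z^2/2$ for $z\ge0$ and telescoping, we get
\[
\sum_{k<\tau}\langle w_k-w^*,\widehat c_k\rangle\le\mathcal B(w^*,w_1')+\sum_{k<\tau}\sum_{i=0}^m\frac{\eta_i}2\sum_{x\in\mathcal X_i}w_k(x)\widehat c_k(x)^2 .
\]
Split $\mathcal X_i$ according to the step, the takeover times and the takeover actions. There are at most $H(HA)^i/i!$ classes, each of size $AS^{i+1}$. On each class, $w^*$ is a probability distribution and $w_1'$ is the uniform one, so their relative entropy is at most $(i+1)\iota$. Thus $\mathcal B(w^*,w_1')\le\sum_iG_i/\eta_i$. With Lemmas~\ref{lem:conf} and~\ref{lem:damp},
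\[
\Reg(K)\le H+\frac32\sum_{i=0}^m\sqrt{G_iV_iK}+12H^2S\sqrt{AK\iota}+Ht_{m+1}K .
\]
Here $\sqrt{G_iV_i}=H\sqrt{SA\iota}\,(\lambda D)^{i/2}\sqrt{i+1}/i!$, and $\sum_i\sqrt{i+1}/i!$ is finite. This proves the first bound.

For the stated choice of $m$, we have $D^m\le K^{1/(1+\beta)}<D^{m+1}$. Hence
\[
\max\{1,\lambda D\}^m\le K^{(1-\beta)/(1+\beta)},\qquad t_{m+1}\le D^{-\beta(m+1)}\le K^{-\beta/(1+\beta)},
\]
which gives the second bound. The number of variables is at most $2D^{m+1}\le2DK$. Apart from nonnegativity, there is one constraint for each situation. \qed

\section{Proof of the upper bound for silent takeovers}\label{app:silent}

We prove Theorem~\ref{thm:silent}(ii). The counts in \eqref{eq:bounds} use executed actions only, so Lemma~\ref{lem:conf} still applies.

\paragraph{Linearization} For $\pi\in\Pi$, the loss $L^k(\pi)$ equals
\[
\sum_{h=1}^H\ \sum_{b_1,s_2,\dots,s_h,b_h}\ \prod_{j\le h}\big[(1-\rho)\one\{b_j=\pi_j(s_j)\}+\rho\nu_j^k(b_j|s_j)\big]\prod_{j<h}P_j(s_{j+1}|s_j,b_j)\ \big(1-R_h(s_h,b_h)\big).
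\]
Replace $P$ by $\lP^k$. Replace $R$ by $\overline R^k=\min\{1,\widehat r^k+\sqrt{\iota/N^k}\}$, with $\overline R^k=1$ at unvisited pairs. Expand in the $D$ variables $\nu_j^k(b|s)$, delete all monomials of degree above $m$, and divide by $H$. The result has the form $\langle\phi_k(\pi),\psi_k\rangle$. Here $\psi_k$ lists the multilinear monomials of degree at most $m$, whose number is $d\le2D^m$. The coefficient vector $\phi_k(\pi)$ is known to the agent.

Let $e_k(\pi)=L^k(\pi)/H-\langle\phi_k(\pi),\psi_k\rangle$. For $k<\tau$, the quantity $H\langle\phi_k(\pi),\psi_k\rangle$ is the expected sum of $1-\overline R^k$ along a stopped copy of the true process. The copy stops at takeover number $m+1$, and it rejects each transition with probability $1-\lP^k/P$, stopping if it does. Put $n=\max\{N_h^k(s,b),1\}$. From \eqref{eq:bounds} and Cauchy--Schwarz, a rejection at $(h,s,b)$ has probability
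\[
1-\sum_{s'}\lP_h^k(s'|s,b)\le2\sqrt{2S\iota/n}.
\]
Also $0\le\overline R_h^k(s,b)-R_h(s,b)\le2\sqrt{\iota/n}$. Writing $n_h^k$ for the value of $n$ at the pair executed at step $h$, we obtain
\[
0\le e_k(\pi)\le t_{m+1}+5\sqrt{S\iota}\ \E_k\Big[\sum_h(n_h^k)^{-1/2}\ \Big|\ \pi_k=\pi\Big].
\]
On every run, $\sum_{k,h}1/n_h^k\le SAH(2+\log K)\le2SAH\iota$. So $\zeta_k=\E_k[e_k(\pi_k)^2]$ satisfies
\begin{equation}\label{eq:xi}
\E\sum_{k<\tau}\zeta_k\le\Xi:=2t_{m+1}^2K+100S^2AH^2\iota^2 .
\end{equation}

\paragraph{The Algorithm} Put $\gamma=\sqrt{d\log|\Pi|/K}$, $\alpha=\sqrt{\Xi/(dK)}$ and $\eta=\gamma/(2d)$. We may assume $\gamma\le1/2$ and $\alpha\le1$, since otherwise the claimed bound is $\Omega(HK)$ and holds trivially.

We use the Kiefer--Wolfowitz theorem \cite{kw}: every finite set in $\mathbb R^d$ carries a distribution whose second moment matrix $\Sigma$ is invertible on the span of the set and satisfies $\phi^\top\Sigma^+\phi\le d$ for every member $\phi$. Here $\Sigma^+$ is the pseudo-inverse. Let $g_k$ be such a distribution for $\{\phi_k(\pi)\}_{\pi\in\Pi}$.

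Start with $\mu_1$ uniform, and play $\pi_k\sim(1-\gamma)\mu_k+\gamma g_k$. Let $\Sigma_k=\E_k[\phi_k(\pi_k)\phi_k(\pi_k)^\top]$ and $U_k(\pi)=\phi_k(\pi)^\top\Sigma_k^+\phi_k(\pi)$. Update $\mu_{k+1}\propto\mu_ke^{-\eta\widehat L_k}$, where
\[
\widehat L_k(\pi)=\phi_k(\pi)^\top\Sigma_k^+\phi_k(\pi_k)\,Y_k/H-\alpha U_k(\pi).
\]

\paragraph{Regret Analysis} We have $U_k\le d/\gamma$ and $\langle\mu_k,U_k\rangle\le2d$. The first term of $\widehat L_k(\pi)$ has absolute value at most $d/\gamma$ and conditional second moment at most $U_k(\pi)$. Hence $|\eta\widehat L_k|\le1$ and $\eta\,\E_k\langle\mu_k,\widehat L_k^2\rangle\le2\gamma+2\alpha d$. For the best policy $\pi^*$, exponential weights therefore gives
\[
\E\sum_{k<\tau}\big(\langle\mu_k,\widehat L_k\rangle-\widehat L_k(\pi^*)\big)\le\frac{2d\log|\Pi|}{\gamma}+(2\gamma+2\alpha d)K .
\]
The conditional mean of the first term of $\widehat L_k(\pi)$ is
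\[
\langle\phi_k(\pi),\psi_k\rangle+\phi_k(\pi)^\top\Sigma_k^+\,\E_k[\phi_k(\pi_k)e_k(\pi_k)].
\]
By Cauchy--Schwarz, the last summand has absolute value at most $\sqrt{U_k(\pi)\zeta_k}\le\alpha U_k(\pi)+\zeta_k/(4\alpha)$. For $k<\tau$ we have $e_k\ge0$ and $\langle\mu_k,e_k\rangle\le2\sqrt{\zeta_k}\le\alpha+\zeta_k/\alpha$. Thus
\[
\E_k\widehat L_k(\pi^*)\le\frac{L^k(\pi^*)}H+\frac{\zeta_k}{4\alpha},\qquad
\E_k\langle\mu_k,\widehat L_k\rangle\ge\frac{\langle\mu_k,L^k\rangle}H-5\alpha d-\frac{5\zeta_k}{4\alpha}.
\]
Moreover, $\E_kY_k\le\langle\mu_k,L^k\rangle+\gamma H$. Combining these bounds with \eqref{eq:xi} and Lemma~\ref{lem:conf},
\[
\frac{\Reg(K)}H\le1+\frac{2d\log|\Pi|}{\gamma}+3\gamma K+7\alpha dK+\frac{3\,\Xi}{2\alpha}=\cO\Big(\sqrt{dK(\log|\Pi|+\Xi)}\Big).
\]
Substituting $d\le2D^m$, $\log|\Pi|=SH\log A$ and the value of $\Xi$ finishes the proof. \qed

\section{Proof of the corollaries and the exponents}\label{app:cor}

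We first recall the usual bound
\begin{equation}\label{eq:sqrt}
\Rann(K)\ge\sqrt K/64\qquad(\rho\le1/2).
\end{equation}
Let only step $1$ give a reward, and let it be Bernoulli. Its mean is $1/2$ for action $0$ and $1/2\pm\Delta$ for all other actions, where $\Delta=1/(8\sqrt K)$. The adversary always plays $0$. By Pinsker's inequality, the two signs give laws at total variation distance at most $1/2$. The two regrets therefore sum to at least $(1-\rho)\Delta K/2$, which gives \eqref{eq:sqrt}.

\subsection{Proof of Corollary~\ref{cor:match}}

(i) Let $m_0=\lceil\log_SK\rceil$. For $m\ge m_0$, the minimum in \eqref{eq:phi} equals $t_mK$, which is nonincreasing in $m$. So the maximum is attained at some $m\le m_0$. If $m=0$, use \eqref{eq:sqrt}.

Otherwise take $n=\lceil H/(2m)\rceil$. Since $m\log_2S\le\log_2(SK)\le H/6$, we have $m(2\log_2S+n)\le H$. Moreover,
\[
p\ge(1-e^{-1})\min\{1,\lambda/(2m)\}\ge\tfrac19\min\{1,e\lambda/m\},\qquad t_m\le\min\{1,e\lambda/m\}^m .
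\]
Thus $p^m\ge9^{-m}t_m$, and Theorem~\ref{thm:lower} gives $\Rann(K)\ge36^{-m}\Phi_\rho(K)/9$. The first claim follows from $36^m\le36K^{6/\log_2S}$.

For the second claim, let $m\le m_0$ be a maximizer for $\Phi_{\rho/288}(K)$, and again assume $m\ge1$. When $\lambda\le2$, the same choice of $n$ gives $p\ge e\lambda/(9m)$. Hence $(p/32)^m\ge\Prob(\mathrm{Bin}(H,\rho/288)\ge m)$, and Theorem~\ref{thm:lower} gives $\Rann(K)\ge\Phi_{\rho/288}(K)/9$.

(ii) The upper bound is Theorem~\ref{thm:upper} with $\beta=1$. For the lower bound, take $n=\lceil256/(\rho S)\rceil$ and $m=\lfloor\rho SH/259\rfloor$. If $m=0$, use \eqref{eq:sqrt}. Otherwise Theorem~\ref{thm:lower} applies, because $2\log_2S+n\le259/(\rho S)$. We have $p\ge1-e^{-256/S}\ge128/S$ and $K\ge S^{2m}$. Both terms in the minimum are therefore at least $2^m\sqrt K$. \qed

\subsection{Proof of Corollary~\ref{cor:exp} and Theorem~\ref{thm:silent}(iii)}

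\paragraph{Upper Bounds} Let $\lambda\le D^{-\beta}$. For announced takeovers, apply \eqref{eq:closed} with the exponent $\min\{\beta,1\}$. For silent takeovers, take $m=\lfloor\log K/(2\beta\log D)\rfloor$ in Theorem~\ref{thm:silent}(ii). Then $D^{m/2}\le K^{1/(4\beta)}$ and $t_{m+1}\le D^{-\beta(m+1)}\le K^{-1/2}$. The factor $\iota$ does not affect the infimum that defines the exponents.

\paragraph{Lower Bounds} By \eqref{eq:sqrt}, $\mathsf e_{\mathrm{ann}}(\beta)\ge1/2$. Now fix $m\ge1$ and let $S\to\infty$, with
\[
A=3,\qquad n=1,\qquad H=m(2\lceil\log_2S\rceil+1),\qquad\rho=D^{-\beta}/H .
\]
Then $D=S^{1+o(1)}$ and $\rho=S^{-\beta+o(1)}$. Suppose that the minimax regret is at most $CD^CK^a$.

For announced takeovers, take $K=\lceil(S/\rho)^m\rceil$. Theorem~\ref{thm:lower} gives regret at least $S^{m-o(1)}$, so
\[
m\le C+a(1+\beta)m .
\]
For silent takeovers, take $K=\lceil(S/\rho^2)^m\rceil$. Theorem~\ref{thm:silent}(i) gives regret at least $S^{(1+\beta)m-\beta/2-o(1)}$, so
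\[
(1+\beta)m-\beta/2\le C+a(1+2\beta)m .
\]
The constant $C$ does not depend on $m$. Letting $m\to\infty$ gives $a\ge\frac1{1+\beta}$ in the first case and $a\ge\frac{1+\beta}{1+2\beta}=\frac12+\frac1{4\beta+2}$ in the second. \qed

\end{document}
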